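# A SHORT CONVERGENCE PROOF FOR ADAPTIVE PENALTY FEDERATED LEARNING WITH NONLINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

`AdaP-SCAFFOLD` solves federated problems with convex local and global constraints by running SCAFFOLD on a growing smoothed penalty. Its authors show that suboptimality and infeasibility fall below $\epsilon$ after $\widetilde O(\epsilon^{-2})$ rounds for convex losses and $\widetilde O(\epsilon^{-1})$ rounds for strongly convex losses. We give a short, self-contained proof. It follows one random client and bounds its accumulated gradients by one application of the triangle inequality in $L^2$. This estimate replaces the separate analyses of the server step, the client drift, and the control variates. The algorithm, schedules, and averaged output are unchanged, the parameter range is larger, and the constants are smaller. We recover every assertion of the two main theorems except one coefficient in the strongly convex lower bound, which we show to be false and correct.

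## 1 INTRODUCTION

In federated learning, $m$ clients train one model by alternating local computation with communication. When each client has a requirement of its own, and one further requirement is shared, the task becomes

$$\min_{x\in\mathbb R^n}\ f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad h_i(x)\le0,\quad i=0,\dots,m, \tag{1}$$

where $f_i(x)=\mathbb E[\tilde f_i(x,\xi_i)]$. Anonymous (2027), cited below as [AP], introduced `AdaP-SCAFFOLD` for this problem. Theorems 4.1 and 4.3 of [AP] bound its suboptimality and infeasibility under stochastic gradients and partial participation, with no constraint qualification.

**Motivation.** These theorems rest on a long chain of coupled estimates. A short argument is easier to verify and shows which features of the method matter.

**Background and gaps.** The proof in [AP] adapts the SCAFFOLD analysis of Karimireddy et al. (2020). It has one lemma for the server step, one for the control variates, and one for the drift, the last proved by a recursion over local steps. Yet all three quantities are built from partial sums of the same local gradients, so it suffices to bound those sums once.

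**Contributions.**

*(I) One estimate per round.* A single linear inequality, (7) below, controls all three quantities. We need no drift recursion, no cocoercivity, and no independence between the noises of different clients.

*(II) An elementary treatment of the penalty.* Smoothness follows by cutting a segment into intervals. The bound on the distance to the feasible set follows from one convex combination.

*(III) The full statements, with one correction.* We prove all of Theorem 4.1 of [AP]. We also prove all of its Theorem 4.3, with the coefficient in part (iii-1) corrected. A counterexample shows that a correction is necessary.

**Related work.** We know of no proof of these theorems other than that of [AP]. From it we keep the weights, the two ways of summing the one-round inequality, and the projection argument for the lower bound. Related two-sided analyses appear in iterative regularization (Kaushik & Yousefian, 2021; Ebrahimi et al., 2025). The form of the potential and inequality (9) come from Karimireddy et al. (2020), whose method builds on SAGA (Defazio et al., 2014). Absorbing the drift into its own bound is a known device for shuffling methods (Mishchenko et al., 2020; Malinovsky et al., 2022; Horváth et al., 2022). Our addition is to apply it to a quantity that also controls the server step and the new control variate.

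The convex combination in (II) is due to Robinson (1975). Time-varying one-sided Huber penalties for linear constraints were studied by Nedić & Tatarenko (2023). Recent analyses of SCAFFOLD (Dai & Yan, 2026; Tovmasyan et al., 2026) concern a fixed unconstrained objective and do not cover (1). Table 1 compares our proof with the original.

Table 1: Ingredients of the two proofs.

| Task | [AP] | This paper |
|---|---|---|
| Server step, control variates, drift | Lemmas A.12–A.14 | Inequality (7) |
| Smoothness of the penalty | Six cases, four auxiliary constants | One segment, one auxiliary constant |
| Distance to the feasible set | KKT conditions, compactness, bounded linear regularity | One convex combination |
| Telescoping | Once for each setting | Once for both |

## 2 ALGORITHM OUTLINE

We work under the hypotheses of [AP].

**Assumption 2.1.**

(i) Each $f_i$ is $L_f$-smooth and $\mu$-strongly convex, where $\mu=0$ means convex.

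(ii) Given everything generated before it, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

(iii) Each $h_i$ is convex and $L_i^h$-smooth, and $\{h_i\le0\}$ is bounded. The feasible set $\mathcal X$ of (1) is nonempty.

(iv) $f_{\rm low}\triangleq\inf_{\mathbb R^n} f>-\infty$.

**Assumption 2.2 (Slater).** Some $\tilde x$ satisfies $h_i(\tilde x)<0$ for all $i=0,\dots,m$.

Fix a solution $x^*$ of (1), and put $f^*=f(x^*)$, $G_*=\|\nabla f(x^*)\|$, and $\Delta=f^*-f_{\rm low}$. Both schedules of [AP] have the form

$$\gamma_r=c_l/q_r,\qquad \rho_r=c_\rho q_r,\qquad 1=q_1\le q_2\le\cdots,$$

with $c_l,c_\rho>0$. Here $\rho_r$ is the penalty parameter, the local stepsize is $\gamma_r/(H\sqrt s)$, and the global stepsize is $\sqrt s$. The penalties $g_i$ are defined in Section 3.

**Algorithm 1** (`AdaP-SCAFFOLD`, [AP]). Start from $\hat x_1\in\mathbb R^n$ and $c_i^1=0$. In round $r=1,2,\dots$:

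1. The server draws a fresh uniformly random set $\mathcal S_r$ of $s$ clients. It sends them $\hat x_r$ and $\hat c_r=\frac1m\sum_{i=1}^m c_i^r$.
2. Each $i\in\mathcal S_r$ sets $y_{i,0}=\hat x_r$ and computes, for $t=0,\dots,H-1$,
$$v_{i,t}=\nabla\tilde f_i(y_{i,t},\xi_{i,t})+\rho_r\nabla(g_0+g_i)(y_{i,t}),\qquad y_{i,t+1}=y_{i,t}-\frac{\gamma_r}{H\sqrt s}(v_{i,t}-c_i^r+\hat c_r).$$
3. Each $i\in\mathcal S_r$ sets $c_i^{r+1}=c_i^r-\hat c_r+\frac{\sqrt s}{\gamma_r}(\hat x_r-y_{i,H})$, which equals $\frac1H\sum_{t<H}v_{i,t}$. For the other clients, $c_i^{r+1}=c_i^r$.
4. The server sets $\hat x_{r+1}=\hat x_r+\frac{\sqrt s}{s}\sum_{i\in\mathcal S_r}(y_{i,H}-\hat x_r)$.

## 3 THE SMOOTHED ReLU PENALTY FUNCTION

It is convenient to write the Moreau envelope of $[\tau]_+=\max\{0,\tau\}$ as a maximum.

**Definition 3.1.** For $\eta>0$, let

$$\phi(\tau)\triangleq\max_{0\le\theta\le1}\Big(\theta\tau-\frac{\eta\theta^2}{2}\Big),\qquad g_i\triangleq\phi\circ h_i,\qquad \bar g\triangleq g_0+\frac1m\sum_{i=1}^m g_i.$$

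Thus $\phi(\tau)$ equals $0$ for $\tau\le0$, $\tau^2/(2\eta)$ for $0\le\tau\le\eta$, and $\tau-\eta/2$ for $\tau\ge\eta$. Let

$$M_i\triangleq\sup\{\|\nabla h_i(x)\|:0<h_i(x)\le\eta\},\qquad L_g\triangleq\max_{0\le i\le m}\big(L_i^h+M_i^2/\eta\big).$$

Let $\kappa$ be the largest constant such that $\kappa\operatorname{dist}(x,\mathcal X)\le\sum_{i=0}^m[h_i(x)]_+$ for all $x$.

If one nonempty sublevel set of a finite convex function on $\mathbb R^n$ is bounded, then all are (Rockafellar, 1970, Corollary 8.7.1). Hence each $M_i$ is finite.

**Proposition 3.2.** Let Assumption 2.1 hold.

(I) Each $g_i$ is nonnegative, convex, and $L_g$-smooth. Both $g_i$ and $\nabla g_i$ vanish on $\mathcal X$.

(II) Under Assumption 2.2, $\kappa>0$, and for all $x\in\mathbb R^n$ and $\theta\in(0,1]$,

$$\operatorname{dist}(x,\mathcal X)\le\frac m\kappa\Big(\frac{\bar g(x)}{\theta}+\theta\eta\Big). \tag{2}$$

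Taking $\theta=1$ will give the lower bounds on suboptimality. Letting $\theta\to0$ will give convergence for fixed $\eta$.

## 4 MAIN CONVERGENCE GUARANTEES

**Technical challenges.** The penalized losses change in every round, and their smoothness constants diverge. Two facts keep this under control. Their gradients at $x^*$ never change, so the control variates have a fixed target. Also, the product of $H$, the local stepsize, and the smoothness constant stays at most $1/10$, so the error caused by drift can be absorbed.

We assume throughout that

$$c_l(L_f+2c_\rho L_g)\le\frac{\sqrt s}{10},\qquad c_lc_\rho L_g\le\frac1{200},\qquad \mu mc_l\le s. \tag{3}$$

Choose any numbers $B_r\in[50\gamma_r^2L_f^2,\ 224\gamma_r^2L_f^2]$ and define the output $\bar x_R$ by

$$w_{r+1}\Big(1-\frac{\mu\gamma_r}2+B_r\Big)=w_r,\qquad \alpha_r\triangleq w_{r+1}\gamma_r,\qquad \bar x_R\triangleq\frac{\sum_{r=1}^R\alpha_r\hat x_r}{\sum_{r=1}^R\alpha_r}. \tag{4}$$

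The output does not depend on the choice of $w_1>0$. Put

$$D^2\triangleq\|\hat x_1-x^*\|^2+\frac{6c_l^2}{s}\sum_{i=1}^m\|\nabla f_i(x^*)\|^2,\qquad V\triangleq3G_*^2+\frac{25\sigma^2}{H}.$$

Under Assumption 2.2, let $\kappa_{\min}\triangleq\min_i\min\{\|\nabla h_i(y)\|:h_i(y)=0\}$, as in [AP]. It is positive because the zeros of $h_i$ form a compact set containing no minimizer of $h_i$. We write $\mathcal O(\eta)$ for $C\eta$ with $C$ independent of $R,\eta,c_l,c_\rho$.

**Theorem 4.1 (Convex setting).** Let Assumption 2.1 and (3) hold with $\mu=0$, and let $q_r=\sqrt r(1+\log r)$. Set $K=\exp(448c_l^2L_f^2)$ and

$$\mathcal E_R=\frac{K(1+\log R)}{\sqrt R}\Big[\frac{D^2}{2c_l}+c_lV\Big],\qquad \mathcal I_R=\frac{K(1+\log R)}{c_\rho\sqrt R}\Big[\frac{D^2}{c_l}+2c_lV+4\Delta\Big].$$

Then, for every $R\ge1$:

(i) [Suboptimality] $\ -G_*\mathbb E[\operatorname{dist}(\bar x_R,\mathcal X)]\le\mathbb E[f(\bar x_R)-f^*]\le\mathcal E_R$.

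(ii) [Infeasibility] $\ 0\le\mathbb E[\bar g(\bar x_R)]\le\mathcal I_R$.

If Assumption 2.2 also holds, then:

(iii-1) [Lower bounds]

$$\mathbb E[f(\bar x_R)-f^*]\ge-\frac{mG_*}{\kappa}(\mathcal I_R+\eta)\qquad\text{and}\qquad\mathbb E[f(\bar x_R)-f^*]\ge-\frac{2mG_*}{\kappa_{\min}}\mathcal I_R-\mathcal O(\eta).$$

(iii-2) [Convergence] For fixed $\eta$, both $\mathbb E[\bar g(\bar x_R)]$ and $\mathbb E|f(\bar x_R)-f^*|$ tend to $0$ as $R\to\infty$.

**Remark 4.2 (Comparison of hypotheses and constants).** The smoothness constant $L_{g,\eta}$ of [AP] is at least $L_g$ by its definition. With $z_r=\gamma_r(L_f+\rho_rL_{g,\eta})$ and $A_r=2z_r+104z_r^2$, the conditions imposed there in both settings are

$$\mu mc_l+A_1\le s,\qquad c_lc_\rho L_{g,\eta}(800s+96A_1)\le s.$$

They imply (3), since $1/\sqrt{104}+1/800<1/10$. The weights of [AP] use $B_r=(200+24A_r/s)\gamma_r^2L_f^2$, which is in our range because $A_r\le A_1\le s$. The bounds of [AP] are ours with $6$ increased to $24$ in $D^2$, and with $V$ increased to $20G_*^2+8\sigma^2/(sH)+52\sigma^2/H$.

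**Theorem 4.3 (Strongly convex setting).** Let Assumption 2.1 and (3) hold with $\mu>0$, and let $q_r=1+\frac{\mu c_l}4(r-1)$. Set $K=\exp(2240c_lL_f^2/\mu)$ and

$$\mathcal E_R=\frac{4K}{\mu(R+1)}\Big[\frac{D^2}{c_l^2R}+V\Big],\qquad \mathcal I_R=\frac{8K}{\mu^2c_lc_\rho(R+1)}\Big[\frac{\mu D^2}{c_lR}+G_*^2+\frac{4V(1+\log R)}R\Big].$$

Then, for every $R\ge1$:

(i) [Suboptimality] $\ \frac\mu2\mathbb E\|\bar x_R-x^*\|^2-G_*\mathbb E[\operatorname{dist}(\bar x_R,\mathcal X)]\le\mathbb E[f(\bar x_R)-f^*]\le\mathcal E_R$.

(ii) [Infeasibility] $\ 0\le\mathbb E[\bar g(\bar x_R)]\le\mathcal I_R$.

If Assumption 2.2 also holds, then:

(iii-1) [Lower bound] $\ \mathbb E[f(\bar x_R)-f^*]\ge\frac\mu2\mathbb E\|\bar x_R-x^*\|^2-\frac{mG_*}\kappa(\mathcal I_R+\eta)$.

(iii-2) [Convergence] For fixed $\eta$, the quantities $\mathbb E[\bar g(\bar x_R)]$, $\mathbb E|f(\bar x_R)-f^*|$, and $\mathbb E\|\bar x_R-x^*\|^2$ tend to $0$ as $R\to\infty$.

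**Remark 4.4 (The corrected coefficient).** Theorem 4.3(iii-1) of [AP] has $2mG_*/\kappa_{\min}$ as the coefficient of the infeasibility bound. Appendix A.4 shows that this is false. The cause is that Lemma A.4 of [AP] gives $\operatorname{dist}(x,\mathcal X)\le C_{\mathcal X}\sum_i\operatorname{dist}(x,\{h_i\le0\})$, and its Lemma A.11 then drops $C_{\mathcal X}$. Restoring that factor gives the coefficient $2mG_*C_{\mathcal X}/\kappa_{\min}$. Ours is at most half of this, since the estimate $[h_i(x)]_+\ge\kappa_{\min}\operatorname{dist}(x,\{h_i\le0\})$ from [AP] implies $\kappa\ge\kappa_{\min}/C_{\mathcal X}$.

## 5 CONCLUSION

The guarantees for `AdaP-SCAFFOLD` follow from one bound on the accumulated gradients of a random client. The upper bounds use only that the penalties are convex, smooth, nonnegative, and zero at $x^*$, so they hold for any penalties with these properties. The particular form of the smoothed ReLU matters only for computing $L_g$ and for the results under Slater's condition.

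## A TECHNICAL APPENDICES

### A.1 Proof of Proposition 3.2

(I) The function $\phi$ is nonnegative, nondecreasing, convex, and $C^1$, and $\phi=\phi'=0$ on $(-\infty,0]$. This gives everything except smoothness.

By convexity, the sets $\{h_i\le0\}$, $\{0<h_i\le\eta\}$, and $\{h_i>\eta\}$ cut any segment into at most five intervals. On these sets, $\nabla g_i$ equals $0$, $h_i\nabla h_i/\eta$, and $\nabla h_i$, respectively. On each interval it is therefore Lipschitz with constant $L_i^h+M_i^2/\eta$. Being continuous, it has the same Lipschitz constant on the whole segment.

(II) Let $\tau=-\max_ih_i(\tilde x)>0$ and $v=\sum_i[h_i(x)]_+$. By convexity, $z=(\tau x+v\tilde x)/(\tau+v)$ is feasible. Since $x-z=\frac v\tau(z-\tilde x)$, we get $\operatorname{dist}(x,\mathcal X)\le v\operatorname{diam}(\mathcal X)/\tau$. Hence $\kappa\ge\tau/\operatorname{diam}(\mathcal X)>0$.

The definition of $\phi$ gives $[h_i]_+\le g_i/\theta+\theta\eta/2$. Summing over $i$, and using $\sum_{i=0}^mg_i\le m\bar g$ and $m+1\le2m$, gives (2). ∎

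### A.2 Proof of Theorem 4.1

The first two subsections apply to any $\mu\ge0$ and serve both theorems.

#### A.2.1 One communication round

Define

$$\mathcal C_r\triangleq\frac1m\sum_{i=1}^m\mathbb E\|c_i^r-\nabla f_i(x^*)\|^2,\qquad \Psi_r\triangleq\mathbb E\|\hat x_r-x^*\|^2+\frac{6m}s\gamma_r^2\mathcal C_r,$$

so that $\Psi_1=D^2$. Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. All iterates lie in $L^2$, because the gradients are Lipschitz and the noise has finite variance.

**Lemma A.1.** Under Assumption 2.1 and (3),

$$\Psi_{r+1}\le\Big(1-\frac{\mu\gamma_r}2+B_r\Big)\Psi_r-\gamma_r\mathbb E\big[2(f(\hat x_r)-f^*)+\rho_r\bar g(\hat x_r)\big]+\gamma_r^2V.$$

*Proof.* Write $x,\gamma,\rho$ for $\hat x_r,\gamma_r,\rho_r$. Draw $J$ uniformly from $\mathcal S_r$, independently of the gradient samples. Then $J$ is uniform on $\{1,\dots,m\}$ and independent of earlier rounds. Put $y_t=y_{J,t}$, $v_t=v_{J,t}$, and $F=f_J+\rho(g_0+g_J)$.

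By Proposition 3.2, $F$ is $\mu$-strongly convex and $L$-smooth with $L=L_f+2\rho L_g$, and $\nabla F(x^*)=\nabla f_J(x^*)$. By (3), $\gamma L\le\sqrt s/10$. Set

$$u_t=\frac1H\sum_{k<t}\big(v_k-\nabla F(x^*)\big),\qquad b=\hat c_r-c_J^r+\nabla F(x^*).$$

With $\mathbb E_J$ denoting the average over $J\in\mathcal S_r$, the round reads

$$y_t=x-\frac\gamma{\sqrt s}\Big(u_t+\frac tHb\Big),\qquad \hat x_{r+1}=x-\gamma\,\mathbb E_J[u_H+b],\qquad c_J^{r+1}-\nabla f_J(x^*)=u_H. \tag{5}$$

All three updates are thus controlled by

$$U\triangleq\max_{0\le t\le H}\|u_t\|_{L^2}\qquad\text{and}\qquad\beta\triangleq\|b\|_{L^2}.$$

Given the earlier rounds, $b$ has mean $\nabla f(x^*)$ and the same variance as $c_J^r-\nabla f_J(x^*)$. Also, only the $s$ sampled control variates change. With (5), these facts give

$$\beta^2\le G_*^2+\mathcal C_r,\qquad \|y_t-x\|_{L^2}\le\frac\gamma{\sqrt s}(U+\beta),\qquad \mathcal C_{r+1}\le\mathcal C_r+\frac sm(U^2-\mathcal C_r). \tag{6}$$

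*Step 1: the bound on $U$.* Let $a=\|\nabla F(x)-\nabla F(x^*)\|_{L^2}$. Split each summand of $u_t$ as

$$\big(\nabla F(x)-\nabla F(x^*)\big)+\big(v_k-\nabla F(y_k)\big)+\big(\nabla F(y_k)-\nabla F(x)\big).$$

The middle terms are martingale differences, hence orthogonal in $L^2$. By (6), each last term has $L^2$ norm at most $(U+\beta)/10$. The triangle inequality gives

$$\boxed{\,U\le a+\frac\sigma{\sqrt H}+\frac{U+\beta}{10}\,} \tag{7}$$

Equivalently, $9U\le10a+10\sigma/\sqrt H+\beta$. By Cauchy–Schwarz against the vector $(2,2,1)$,

$$9U^2\le25a^2+25\sigma^2/H+\beta^2. \tag{8}$$

*Step 2: the server step.* For any $y$, strong convexity between $y$ and $x^*$ and smoothness between $y$ and $x$ give

$$\begin{aligned}\langle\nabla F(y),x-x^*\rangle&\ge F(x)-F(x^*)+\tfrac\mu2\|y-x^*\|^2-\tfrac L2\|y-x\|^2\\&\ge F(x)-F(x^*)+\tfrac\mu4\|x-x^*\|^2-L\|y-x\|^2.\end{aligned} \tag{9}$$

The second line uses $\|y-x^*\|^2\ge\frac12\|x-x^*\|^2-\|y-x\|^2$ and $\mu\le L$.

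Given the earlier rounds, the noise and $\hat c_r-c_J^r$ have mean zero. So $u_H+b$ has the same conditional mean as $\frac1H\sum_{k<H}\nabla F(y_k)$. Let

$$\Gamma=\mathbb E[F(x)-F(x^*)]=\mathbb E[f(x)-f^*+\rho\bar g(x)].$$

Apply Jensen's inequality to (5), expand the square, and use (9) and (6):

$$\begin{aligned}\mathbb E\|\hat x_{r+1}-x^*\|^2&\le\mathbb E\|x-x^*-\gamma(u_H+b)\|^2\\&\le\Big(1-\frac{\mu\gamma}2\Big)\mathbb E\|x-x^*\|^2-2\gamma\Gamma+\Big(1+\frac{2\gamma L}s\Big)\gamma^2(U+\beta)^2.\end{aligned}$$

The last term is at most $\frac65\gamma^2(U+\beta)^2\le\gamma^2(3U^2+2\beta^2)$.

*Step 3: the potential.* Add $6m\gamma^2/s$ times the last inequality of (6). Since $\gamma_{r+1}\le\gamma$ and $\frac{\mu\gamma}2\cdot\frac{6m}s\le3$,

$$\Psi_{r+1}\le\Big(1-\frac{\mu\gamma}2\Big)\Psi_r-2\gamma\Gamma+\gamma^2\big(9U^2+2\beta^2-3\mathcal C_r\big).$$

By (8) and (6), the last bracket is at most $25a^2+V$.

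It remains to bound $a$. The function $p=g_0+g_J$ is nonnegative and $2L_g$-smooth, so

$$0\le p\Big(x-\frac{\nabla p(x)}{2L_g}\Big)\le p(x)-\frac{\|\nabla p(x)\|^2}{4L_g}.$$

Hence $a^2\le2L_f^2\,\mathbb E\|x-x^*\|^2+8\rho^2L_g\,\mathbb E[\bar g(x)]$. Since $50\gamma^2L_f^2\le B_r$ and $200\gamma\rho L_g\le1$, we get $25\gamma^2a^2\le B_r\Psi_r+\gamma\rho\,\mathbb E[\bar g(x)]$. This proves the lemma. ∎

#### A.2.2 From one round to the error bounds

Take $0<w_1\le1$ and let $T_j=\sum_{r=1}^R\alpha_r/q_r^j$ for $j=0,1,2$. Multiplying Lemma A.1 by $w_{r+1}$ gives

$$\alpha_r\mathbb E\big[2(f(\hat x_r)-f^*)+c_\rho q_r\bar g(\hat x_r)\big]\le w_r\Psi_r-w_{r+1}\Psi_{r+1}+c_lV\alpha_r/q_r. \tag{10}$$

We sum (10) in two ways. First, drop $\bar g\ge0$ and sum. Second, use $f-f^*\ge-\Delta$, divide by $q_r$, and sum; the potential still telescopes because $q_r\le q_{r+1}$. By convexity of $f$ and $\bar g$,

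$$\mathbb E[f(\bar x_R)-f^*]\le\frac{D^2+c_lVT_1}{2T_0},\qquad \mathbb E[\bar g(\bar x_R)]\le\frac{D^2+c_lVT_2+2\Delta T_1}{c_\rho T_0}. \tag{11}$$

We check below, for each schedule, that these bounds are at most $\mathcal E_R$ and $\mathcal I_R$. Granting this, we derive the remaining assertions.

*Lower bounds.* If $z$ is the projection of $x$ onto $\mathcal X$, then $\langle\nabla f(x^*),z-x^*\rangle\ge0$ by optimality of $x^*$. Therefore

$$f(x)-f^*-\tfrac\mu2\|x-x^*\|^2\ge\langle\nabla f(x^*),x-x^*\rangle\ge-G_*\operatorname{dist}(x,\mathcal X). \tag{12}$$

This is the lower bound in (i). Combined with (2) at $\theta=1$, it gives the bounds in (iii-1) that involve $\kappa$.

*Convergence.* Let $d_R=\operatorname{dist}(\bar x_R,\mathcal X)$. Since $\mathcal I_R\to0$, (2) gives $\limsup_R\mathbb E[d_R]\le m\theta\eta/\kappa$ for every $\theta\in(0,1]$. Thus $\mathbb E[d_R]\to0$. By (12), the variable $Z_R=f(\bar x_R)-f^*+G_*d_R$ satisfies

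$$\tfrac\mu2\|\bar x_R-x^*\|^2\le Z_R,\qquad |f(\bar x_R)-f^*|\le Z_R+G_*d_R.$$

As $\mathbb E[Z_R]\le\mathcal E_R+G_*\mathbb E[d_R]\to0$, part (iii-2) follows.

#### A.2.3 The convex schedule

Take $w_1=1$. Comparison with an integral gives $\sum_{r>k}q_r^{-2}\le1/(1+\log k)$ for $k\ge1$. So $\sum_rq_r^{-2}\le2$ and $\prod_r(1+B_r)\le K$. Hence $1/K\le w_r\le1$, and

$$T_0\ge\frac{c_lR}{Kq_R}=\frac{c_l\sqrt R}{K(1+\log R)},\qquad T_2\le T_1\le2c_l.$$

Substituting in (11) gives $\mathcal E_R$ and $\mathcal I_R$.

Only the bound involving $\kappa_{\min}$ remains. Its proof in [AP] has the gap described in Remark 4.4, but for this schedule the statement is true. We prove it by treating the first $k$ rounds separately, where $k=\lceil\exp(2\kappa_{\min}/\kappa)\rceil$.

Let $N=D^2+2c_l^2V+4c_l\Delta$, so that $N/T_0\le c_\rho\mathcal I_R$. Summing (10) over $r<j$, with $\alpha_r\le c_l/q_r\le c_l/\sqrt r$, gives $w_j\Psi_j\le N\sqrt j$. That is, $w_j\Psi_j/q_j\le N/(1+\log j)$. This bound, and the second summation of (10) started at $r=k+1$, give

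$$\alpha_r\mathbb E\|\hat x_r-x^*\|^2\le c_lN,\qquad c_\rho\sum_{k<r\le R}\alpha_r\mathbb E[\bar g(\hat x_r)]\le\frac{2N}{1+\log k}.$$

By convexity, $d_R\le T_0^{-1}\sum_r\alpha_r\operatorname{dist}(\hat x_r,\mathcal X)$. For $r\le k$, use $\operatorname{dist}(\hat x_r,\mathcal X)\le\|\hat x_r-x^*\|$ and Cauchy–Schwarz. For $r>k$, use (2) with $\theta=1$. This yields

$$\mathbb E[d_R]\le\sqrt{kc_lc_\rho\mathcal I_R}+\frac m\kappa\Big(\frac{2\mathcal I_R}{1+\log k}+\eta\Big).$$

Each zero of $h_0$ has nonzero gradient, so it is a limit of points with $0<h_0\le\eta$. Thus $M_0\ge\kappa_{\min}$, and (3) gives $c_lc_\rho\le\eta/\kappa_{\min}^2$. The square root is therefore at most $(\mathcal I_R+k\eta)/\kappa_{\min}$. By the choice of $k$,

$$\mathbb E[d_R]\le\frac{m+1}{\kappa_{\min}}\mathcal I_R+\Big(\frac k{\kappa_{\min}}+\frac m\kappa\Big)\eta.$$

Part (i) and $m+1\le2m$ complete the proof. ∎

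### A.3 Proof of Theorem 4.3

By A.2.2, it suffices to estimate $T_0,T_1,T_2$. Let $\delta=\mu c_l/4$, which is at most $1/4$ by (3). Extend $q_r=1+\delta(r-1)$ to $r=0$ and $r=-1$. Then $1-\mu\gamma_r/2=q_{r-2}/q_r\ge1/2$. With $w_1=q_0q_{-1}\le1$, the recursion (4) telescopes to

$$\alpha_r=\frac{c_lq_{r-1}}{P_r},\qquad P_r\triangleq\prod_{j=1}^r\Big(1+\frac{B_j}{1-\mu\gamma_j/2}\Big).$$

Since $\sum_j\gamma_j^2\le c_l^2(1+1/\delta)\le5c_l/\mu$, we have $1\le P_r\le\exp(2\sum_jB_j)\le K$. Using $\delta r\le q_{r-1}\le q_r$, we obtain

$$T_0\ge\frac{c_l\delta R(R+1)}{2K},\qquad T_1\le c_lR,\qquad T_2\le\frac{c_l(1+\log R)}\delta.$$

Strong convexity gives $f(x)-f^*\ge-G_*\|x-x^*\|+\frac\mu2\|x-x^*\|^2$, so $2\Delta\le G_*^2/\mu$. Substituting in (11) gives $\mathcal E_R$ and $\mathcal I_R$. ∎

### A.4 The counterexample for Remark 4.4

This section is not used in the proofs above. Take $n=m=s=2$, $H=1$, and exact gradients. Let

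$$f_1(x)=f_2(x)=\tfrac12\|x-(0,3)\|^2,\qquad h_i(x)=\tfrac12\big(\|x-z_i\|^2-320^2-1\big),$$

where $z_0=(0,0)$, $z_1=(320,0)$, and $z_2=(-320,0)$. The origin is a Slater point. Since $h_1+h_2=\|x\|^2-1$, the set $\mathcal X$ lies in the unit disc, and it contains $(0,1)$. Hence

$$x^*=(0,1),\qquad f^*=G_*=2,\qquad \mu=L_f=1,\qquad \kappa_{\min}>320.$$

Fix $\eta\le1$. Run $R$ rounds from $\hat x_1=(0,3)$ with $c_\rho=1/4$ and $c_l=4/R$. For large $R$, the conditions of [AP] in Remark 4.2 hold. Moreover, $\rho_r\le1/2$ and $\gamma_r\le2/3$ for all $r\le R$.

The control variates cancel in the server update, so the method is gradient descent on $f+\rho_r\bar g$. At a point $(0,y)$ with $2\le y\le3$, we have $h_0<0$ and $h_1=h_2>\eta$, so $\nabla\bar g=(0,y)$. The next iterate is $(0,y')$ with

$$y'=y-\gamma_r\big((1+\rho_r)y-3\big).$$

This is a convex combination of $y$ and $3/(1+\rho_r)\in[2,3]$. All iterates, and hence $\bar x_R$, stay on the segment $\{0\}\times[2,3]$. Thus $f(\bar x_R)-f^*\le-3/2$.

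As $R\to\infty$, the infeasibility bound of [AP] tends to $8(1+4)=40$, while $2mG_*/\kappa_{\min}<1/40$. Theorem 4.3(iii-1) of [AP] would therefore give $-3/2\ge-1-C\eta$ for every $\eta\in(0,1]$, which is false for small $\eta$.

If $C$ were instead allowed to depend on $c_l$ and $c_\rho$, that statement would carry no rate information. It would then follow from our (iii-1), because $\mathcal I_R\le\mathcal I_1\le\mathcal I_1\,\eta/(c_lc_\rho\kappa_{\min}^2)$. ∎
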